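# On Equalities among DNA Labeling Capacities in the Single-Label Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In DNA labeling, a sequence is observed only through the positions at which a given pattern, called a label, occurs. Wu, Cao, Liu and Bai recently expressed the labeling capacity of every single label in terms of its periods. They also showed that, at each odd length greater than one, two different label structures attain the maximum capacity.

In this paper, we ask the inverse question: does the capacity determine the structure of the label? We answer it for single labels of all lengths over any finite alphabet with at least two letters. The capacity determines the set of periods, apart from the known family of maximizers and three sporadic coincidences. These occur at the values $-\log_2\mu$ with $\mu^2+\mu^k=1$ and $k\in\{3,5,7\}$. Between labels of equal length, they occur exactly at lengths $6,7,8,10$ and $14$. This gives the exact number of distinct capacities at every length in terms of the number of period sets. The main step is an irreducibility theorem: unless the label is constant and of odd length, its characteristic polynomial has exactly one non-reciprocal irreducible factor.

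## I. Introduction

Techniques such as optical mapping read a DNA molecule by marking the occurrences of a short pattern. Hanania *et al.* [1] modeled the readout as a binary sequence with a $1$ wherever the pattern starts. They defined the labeling capacity as the exponential growth rate of the number of possible readouts, and computed it for several classes of labels. The number of labels needed for full capacity was studied in [1], [2]. Recently, Wu *et al.* [3] determined the capacity of every single label, together with its smallest and largest values at each length.

The formula in [3] depends only on the length and the periods of the label, but different periods may give the same value. It is shown there that $\mathtt{A}^{2k-1}$ and $\mathtt{A}^{k-1}\mathtt{T}\mathtt{A}^{k-1}$ both attain the maximum at length $2k-1$. There are also less apparent equalities. For example, the periods below $14$ of

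$$\mathtt{ATATAAAAAATATA}\qquad\text{and}\qquad\mathtt{ATAAATAATAAATA}$$

are $9,11,13$ and $7,11,13$, respectively, yet the two labels have the same capacity. The number of period sets grows faster than any power of the length, so one might expect many such examples among longer labels. We show that there are none outside the family of maximizers.

The closest earlier result concerns run-length-limited constraints. Their capacities satisfy $C(d,2d)=C(d+1,3d+1)$ and $C(d,2d+1)=C(d+1,\infty)$. By factoring the characteristic polynomials, Kashyap and Siegel [4] proved that these identities generate all equalities. We follow the same general plan. However, their polynomials form a two-parameter family and, after multiplication by $1-x$, have at most four terms. The polynomials of labels have arbitrarily many terms.

Our starting point is a device of Ljunggren [5]: reversing one factor of a polynomial preserves the sum of the squares of its coefficients. For polynomials with coefficients in $\{0,1\}$, it follows that the reversal produces another polynomial of the same kind; see Filaseta [6]. The device has been applied to polynomials with one sufficiently large gap [7], to a family with widely separated exponents [8], and to almost all $0,1$-polynomials with a fixed number of terms [9]. These results do not cover arbitrary labels. We apply the device with a different invariant, a quadratic expression in the *partial sums* of the coefficients. It shows that reversing a factor produces the polynomial of another constraint on the distances between ones. The overlap structure of the label then forces the two constraints to coincide.

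In this paper, we list all equalities among single-label capacities (Theorem 1). To do so, we prove that the characteristic polynomial has exactly one non-reciprocal irreducible factor, for every label other than the constant labels of odd length (Theorem 2). We then determine the equalities, and the number of distinct capacities, at each fixed length (Theorem 3).

## II. Definitions and Preliminaries

Throughout, $\mathcal X$ is a finite alphabet with at least two letters, two of which are denoted by $\mathtt A$ and $\mathtt T$. Logarithms are binary. The intervals $[a,b]$ and $[a,\infty)$ consist of integers. For a set $X$ of positive integers, $\mathbf 1_X$ is its indicator function and $X(x)\triangleq\sum_{i\in X}x^i$. The *reversal* of a polynomial $v$ with $v(0)\ne0$ is $v^*(x)\triangleq x^{\deg v}v(1/x)$, and $v$ is *reciprocal* if $v^*=\pm v$. Table I outlines the lemmas.

**Table I. Roles of the lemmas.**

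| Result | Content |
|---|---|
| Lemma 1 | The capacity formula of [3]. |
| Lemma 2 | A characteristic polynomial has one positive root. |
| Lemmas 3 and 4 | Restrictions on the periods of a label. |
| Lemma 5 | Reversing a factor without positive roots gives another characteristic polynomial. |
| Lemma 6 | For a regular label, this reversal changes nothing. |
| Lemma 7 | Regular labels give only three coincidences. |

### A. DNA Labeling

A *label* is a sequence $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{\ell-1})\in\mathcal X^\ell$ with $\ell\ge1$. The *labeling sequence* of $\boldsymbol x\in\mathcal X^n$ is the binary sequence of length $n$ that marks the starting positions of $\boldsymbol\alpha$ in $\boldsymbol x$. If $\mathcal F_n(\boldsymbol\alpha)$ is the set of these sequences, the *labeling capacity* [1] is

$$C(\boldsymbol\alpha)\triangleq\limsup_{n\to\infty}\frac{\log|\mathcal F_n(\boldsymbol\alpha)|}{n}.$$

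**Definition 1.** A positive integer $d$ is a *period* of $\boldsymbol\alpha$ if $\alpha_i=\alpha_{i+d}$ for all $0\le i<\ell-d$. In particular, every $d\ge\ell$ is a period. Let $\Pi(\boldsymbol\alpha)$ be the set of periods, and let $p$ be its least element. The *spacing set* of $\boldsymbol\alpha$ is

$$\Gamma(\boldsymbol\alpha)\triangleq\Pi(\boldsymbol\alpha)\setminus\{jp\mid j\ge2,\ jp\le\ell\}.$$

The label is *constant* if $p=1$. It is *regular* unless it is constant and of odd length.

Note that $p=\min\Gamma(\boldsymbol\alpha)$ and $\Pi(\boldsymbol\alpha)=\Gamma(\boldsymbol\alpha)\cup\{p,2p,\dots\}$. Thus the spacing set determines the period set. At a fixed length, the converse also holds.

**Lemma 1** (Theorem 1 in [3]). *We have $C(\boldsymbol\alpha)=-\log\mu$, where $\mu$ is the unique number with $0<\mu<1$ and $\sum_{g\in\Gamma(\boldsymbol\alpha)}\mu^g=1$.*

In [3], the exponents in this sum are listed as $p$, the lengths of the sequences in a set $\Phi$, and the integers greater than $\ell$. By Lemma 7 there, the lengths of the sequences in $\Phi$ are the periods up to $\ell$ that are not divisible by $p$. The proof in [3] also shows that the distance between successive ones in a labeling sequence lies in $\Gamma(\boldsymbol\alpha)$, which explains our terminology.

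**Example 1.** The label $\mathtt{AATAAT}$ has period set $\{3\}\cup[6,\infty)$ and spacing set $\{3\}\cup[7,\infty)$. For $k\ge2$, the labels $\mathtt A^{2k-1}$ and $\mathtt A^{k-1}\mathtt T\mathtt A^{k-1}$ have spacing sets $\{1\}\cup[2k,\infty)$ and $[k,\infty)$, respectively.

### B. Characteristic Polynomials

We also need sets that do not come from labels.

**Definition 2.** A set $G$ of positive integers is *admissible* if it omits at least one, but only finitely many, positive integers. Let $L=L_G$ be the largest omitted integer, and put

$$G^-\triangleq G\cap[1,L-1],\qquad K_G\triangleq\{L-g\mid g\in G^-\}.$$

The *characteristic polynomial* of $G$ is

$$f_G(x)\triangleq(1-x)(1-G(x))=(1-x)(1-G^-(x))-x^{L+1}.\tag{1}$$

We also write

$$\hat f_G(x)\triangleq-f_G^*(x)=1+(1-x)\bigl(x^L-K_G(x)\bigr).\tag{2}$$

The polynomial $f_G$ has degree $L+1$ and leading coefficient $-1$. Moreover,

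$$f_G(0)=\hat f_G(0)=\hat f_G(1)=1,\qquad f_G(1)=-1.\tag{3}$$

**Lemma 2.** *If $G$ is admissible, then $f_G$ has exactly one positive root $\mu_G$. This root is simple and less than $1$.*

*Proof.* For $0<x<1$, the function $G(x)$ has positive derivative and increases from $0$ to $\infty$. For $x\ge1$, we have $f_G(x)\le(x-1)G^-(x)-x^{L+1}<x^L-x^{L+1}\le0$. ∎

**Definition 3.** The *profile* of an admissible set $G$ is

$$I_G(d)\triangleq\mathbf 1_G(d)+\bigl|\{g\in G\mid g+d\notin G\}\bigr|,\qquad d\in[1,L].$$

Equivalently,

$$\sum_{d=1}^{L}I_G(d)x^d=\sum_{g\in G^-}\Bigl(x^g+\sum_{h>g,\ h\notin G}x^{h-g}\Bigr).\tag{4}$$

If $1\notin G$, then

$$I_G(1)=|G^-|-\bigl|\{g\mid g,g+1\in G^-\}\bigr|,\tag{5}$$

which is the number of maximal intervals of $G^-$.

### C. Key Structural Properties of Spacing Sets

**Lemma 3.** *Let $\boldsymbol\alpha$ have length $\ell$, let $a,b\ge1$, and let $c=\gcd(a,b)$.*

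1. *(Fine and Wilf [10].) If $a$ and $b$ are periods and $\ell\ge a+b-c$, then $c$ is a period.*
2. *If $d<\ell$ is a period, then $d+a$ is a period if and only if the prefix of length $\ell-d$ has period $a$.*
3. *If $d$, $d+a$ and $d+b$ are periods and $\ell-d\ge a+b-c$, then $d+c$ is a period.*

*Proof.* Part (2) holds because $\alpha_{i+a+d}=\alpha_{i+a}$ for $0\le i<\ell-d-a$. Part (3) follows from part (2) by applying part (1) to that prefix. ∎

**Lemma 4** (Properties of $\Gamma$). *Let $\ell\ge2$ and $G=\Gamma(\boldsymbol\alpha)$. Then $G$ is admissible, $L\le\ell$, and the following hold.*

1. *Every $g\in G\setminus\{p\}$ satisfies $g\ge L-p+2$.*
2. *If $g,g+1\in G^-$, then $[g,L-1]\subseteq G$, and more than $L-g$ elements of $[L-p+1,L]$ lie outside $G$.*
3. *If $p=1$, then $G^-=\{1\}$ and $L=\ell$. If $p=2<L$, then $G^-=\{2\}$ and $L$ is even.*

*Proof.* The set $G$ contains $[\ell+1,\infty)$. It omits $1$ if $p\ge2$, and it omits $2$ if $p=1$. Hence it is admissible and $L\le\ell$.

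(1) This is essentially Lemma 9(1) in [3]. The claim is clear if $g>\ell$. Otherwise $p\nmid g$, so $\gcd(p,g)<p$ is not a period. Lemma 3(1) then gives $\ell\le p+g-2$.

(2) By Lemma 3(2), the prefix of length $\ell-g$ is constant, and hence every integer $d\ge g$ is a period. In particular, $L$ is a period outside $G$, so $p\mid L$. Part (1), applied to $g+1$, gives $g>L-p$. Thus $[g,L-1]$ contains no multiple of $p$ and is contained in $G$.

Since $p>L-g\ge2$, the label is not constant. Let $i$ be the least index with $\alpha_i\ne\alpha_0$. Then $L-g\le\ell-g\le i<p$. For $t\in[1,i]$ we have

$$\alpha_{i-t}=\alpha_0\ne\alpha_i=\alpha_{L-p+i},$$

so $L-p+t$ is not a period. Together with $L$, this gives $i+1>L-g$ elements of $[L-p+1,L]$ outside $G$.

(3) The case $p=1$ is immediate. If $p=2$, then no odd number below $\ell$ is a period. Hence $G=[2,\infty)$ for $\ell\le3$, and $G=\{2\}\cup[2\lfloor\ell/2\rfloor+1,\infty)$ for $\ell\ge4$. ∎

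## III. Single Labels with the Same Capacity

We first state the classification and the factorization on which it rests.

**Theorem 1.** *Let $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ be labels, not necessarily of the same length. Then $C(\boldsymbol\alpha)=C(\boldsymbol\alpha')$ if and only if their spacing sets are equal or both appear in the same row below. The capacity in each row is $-\log\mu$, where $\mu$ is the positive root of the stated equation.*

| Row | Spacing sets | Equation |
|---|---|---|
| (a$_k$), for $k\ge2$, $k\ne5$ | $[k,\infty)$; $\ \{1\}\cup[2k,\infty)$ | $x+x^k=1$ |
| (b) | $[5,\infty)$; $\ \{1\}\cup[10,\infty)$; $\ \{3\}\cup[7,\infty)$ | $x^2+x^3=1$ |
| (c) | $\{7\}\cup[9,\infty)$; $\ \{5,9\}\cup[11,\infty)$ | $x^2+x^5=1$ |
| (d) | $\{9,11\}\cup[13,\infty)$; $\ \{7,11,13\}\cup[15,\infty)$ | $x^2+x^7=1$ |

**Theorem 2.** *Let $\boldsymbol\alpha$ be a regular label, and let $m$ be the minimal polynomial of $2^{-C(\boldsymbol\alpha)}$ over $\mathbb Q$. Then $m$ is not reciprocal, and $f_{\Gamma(\boldsymbol\alpha)}=mh$, where $h\in\mathbb Z[x]$ and every irreducible factor $v$ of $h$ satisfies $v^*=v$.*

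Regularity cannot be dropped from Theorem 2. The polynomial of $\mathtt A^{2k-1}$ is

$$(1-x)^2-x^{2k}=(1-x-x^k)(1-x+x^k),\tag{6}$$

and neither factor is reciprocal when $k\ge3$.

The first auxiliary result holds for all admissible sets.

**Lemma 5** (Reversing a factor). *Let $G$ be admissible, with $L=L_G$ and $\mu=\mu_G$. Suppose that $f_G=uv$, where $u,v\in\mathbb Z[x]$ and $u(\mu)=0$. Then $uv^*=f_H$ for an admissible set $H$ with the following properties.*

1. *$L_H=L$, $H(\mu)=1$, and $I_H=I_G$.*
2. *If $H\ne G$ and $e$ is the least element of the symmetric difference $G\triangle H$, then its greatest element is $L-e$. One of $e$ and $L-e$ lies in $G\setminus H$, and the other lies in $H\setminus G$. In particular, $e<L-e$.*

*Proof.* Changing the signs of both factors if necessary, we may assume that $u(0)=v(0)=1$. By Lemma 2, $v$ has no positive root. Its leading coefficient is therefore positive, and so equals $1$. Consequently, $uv^*$ has the same degree, leading coefficient, and values at $0$ and $1$ as $f_G$.

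(1) Let $w$ be either $f_G$ or $uv^*$. We can write

$$w(x)=(1-x)S(x)-x^{L+1},\qquad S(x)=\sum_{j=0}^{L}s_jx^j,$$

with integers $s_j$ such that $s_0=1$ and $s_L=0$. For $r\ge0$,

$$-(1-x)x^{-r-1}-(1-x^{-1})x^{r+1}=(1-x)(1-x^{-1})\sum_{|i|\le r}x^i.$$

Expanding $w(x)w(1/x)$ and using this identity with $r=L-j$, we obtain

$$\frac{w(x)w(1/x)-1}{(1-x)(1-x^{-1})}=S(x)S(1/x)+\sum_{j=0}^{L}s_j\sum_{|i|\le L-j}x^i.$$

The left side is the same for both choices of $w$. Hence, for each $d\in[0,L]$, so is the coefficient of $x^d$ on the right, namely

$$\sum_{j=0}^{L-d}s_j(s_{j+d}+1).\tag{7}$$

For $w=f_G$, we have $s_j=-\mathbf 1_G(j)$ for $j\in[1,L]$. The sum (7) then equals $2$ when $d=0$, and $1-I_G(d)$ when $d\ge1$.

Now take $w=uv^*$. The case $d=0$ gives $\sum_j s_j(s_j+1)=2$. Every term is nonnegative because $s_j$ is an integer, and the term $j=0$ already equals $2$. Thus $s_j\in\{0,-1\}$ for all $j\ge1$. It follows that $w=f_H$, where

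$$H=\{j\in[1,L-1]\mid s_j=-1\}\cup[L+1,\infty).$$

The cases $d\ge1$ give $I_H=I_G$, and $u(\mu)=0$ gives $H(\mu)=1$.

(2) Put $D(x)=H(x)-G(x)$. Since $f_G\hat f_G=f_H\hat f_H$, we have $(f_G-f_H)\hat f_G=-f_H(\hat f_G-\hat f_H)$. By equations (1) and (2), this becomes

$$D(x)\hat f_G(x)=-f_H(x)\,x^LD(1/x).$$

Both $\hat f_G$ and $f_H$ have constant term $1$. Comparing lowest terms shows that $\deg D=L-e$, and that the lowest and highest coefficients of $D$ have opposite signs. ∎

The set $H$ need not be the spacing set of a label. The next proof therefore uses Lemma 4 only for $G$.

**Lemma 6.** *If $G$ in Lemma 5 is the spacing set of a regular label, then $H=G$.*

*Proof.* Assume that $H\ne G$, and let $e$ be as in Lemma 5(2). There are two cases.

**Case 1: $e\in H\setminus G$ and $L-e\in G\setminus H$.**

Here $p\le L-e<L$. By Lemma 4(1), either $L-e=p$ or $e\le p-2$. In both cases $e<p$, so $p\ge2$.

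Let $J=[L-p+1,L]$. For $d\in J$ and $g\in G$, we have $g+d>L$. Hence $I_H(d)=I_G(d)=\mathbf 1_G(d)$ for $d\in J$. Since $e\in H$, Definition 3 gives the following implications for $d\in J$:

$$d\notin G\ \Longrightarrow\ d+e\in H,\qquad\quad d\in H\ \Longrightarrow\ d\in G\text{ and }d+e\in H.\tag{8}$$

Thus, if $d\in J\setminus G$, then all terms of $d+e,d+2e,\dots$ that lie in $J$ belong to $G$. Each residue class modulo $e$ therefore contains at most one element of $J\setminus G$, so $|J\setminus G|\le e$. By Lemma 4(2),

$$g,g+1\in G^-\ \Longrightarrow\ g>L-e.\tag{9}$$

We claim that $e\ge2$. If $e=1$, then $J\setminus G=\{L\}$, so $[L-p+1,L-1]\subseteq G^-$. By (9), the set $G^-$ has no two consecutive elements, and hence $p=2$. Lemma 4(3) now says both that $L-1=2$ and that $L$ is even, which is impossible. This proves the claim. In particular, $1\notin G\cup H$.

Write $H\setminus G=\{a_1<a_2<\cdots\}$ and $G\setminus H=\{b_1<b_2<\cdots\}$. By (8), the first set lies in $[1,L-p]$. By Lemma 4(1), the second lies in $\{p\}\cup J$. Therefore $a_1=e<p\le b_1$, and $a_i\le L-p<b_i$ for every $i\ge2$ for which both are defined. On the other hand, $H(\mu)=G(\mu)$ gives

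$$\sum_i\mu^{a_i}=\sum_i\mu^{b_i}.$$

Since $0<\mu<1$, this forces $|H\setminus G|<|G\setminus H|$, that is, $|H^-|<|G^-|$.

The sets $G$ and $H$ agree above $L-e$. By (9), every pair of consecutive elements of $G^-$ is therefore contained in $H^-$. Equation (5) now gives $I_H(1)<I_G(1)$, a contradiction.

**Case 2: $e\in G\setminus H$ and $L-e\in H\setminus G$.**

If $e>p$, then Lemma 4(1) gives $e\ge L-p+2>L-e$. Hence $e=p$, and $M\triangleq L-2p$ is positive. Since $G\cap[1,L-p+1]=\{p\}$, we can write

$$H=(G\setminus\{p\})\cup X,\qquad L-p\in X\subseteq[p+1,L-p].$$

*Subcase 2.1: $p=1$.* By regularity and Lemma 4(3), $L$ is even, so $L\ge4$. Moreover, $I_G(1)=2$, and $I_G(d)=1$ for $d\in[2,L-1]$. By (5), the set $H^-=X$ has two maximal intervals, say $[a,b]$ and $[c,L-1]$, where $2\le a\le b\le c-2$.

Let $r_d$ count the pairs $(g,h)\in[a,b]\times[b+1,c-1]$ with $h-g=d$. Then $r_d>0$ exactly when $d\in[1,c-1-a]$. The equality of profiles gives

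$$\mathbf 1_X(d)+\mathbf 1_X(L-d)+r_d=1,\qquad d\in[2,L-2].$$

Taking $d=L/2$ yields $r_{L/2}=1$, and hence $r_2>0$. Taking $d=2$ and $d=L-2$ yields $r_{L-2}=r_2>0$. This contradicts $c-1-a\le L-4$.

*Subcase 2.2: $p\ge2$.* By (5), the sets $G^-$ and $H^-$ have the same number of maximal intervals. They agree above $L-p$, and neither contains $L-p+1$. Hence $X$ is a single interval ending at $L-p=M+p$. Its size $t$ is at least $2$, because $X(\mu)=\mu^p$.

Let $Y=\{y\in[1,p]\mid L-p+y\notin G\}$, which contains $1$ and $p$. In (4), the elements above $L-p$ contribute equally for $G$ and $H$. Equating the remaining contributions gives

$$x^p+\sum_{i=1}^{M}x^i+x^MY(x)=\sum_{j=0}^{t-1}x^{M+p-j}+Y(x)\sum_{j=0}^{t-1}x^j.\tag{10}$$

At $x=1$, this yields $M=(t-1)(|Y|+1)\ge3$. The monomial $x^{M+p-1}$ occurs on the right, and its exponent exceeds both $M$ and $p$. Therefore $p-1\in Y$. If $t\ge3$, then the coefficient of $x^{p+1}$ is at least $2$ on the right and at most $1$ on the left. Thus $t=2$ and $M=|Y|+1$.

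If $p=2$, then $M=3$ and $L=7$, contrary to Lemma 4(3). If $p\ge3$, put $Y_0=Y\setminus\{p-1,p\}$, so that $1\in Y_0$. Equation (10) reduces to

$$\sum_{i=1}^{M}x^i+x^MY_0(x)=(1+x)Y_0(x)+x^{p-1}+x^p+x^{p+1}.$$

All coefficients on the left are at most $1$, so $Y_0$ has no two consecutive elements. Comparing degrees gives $M+\max Y_0=p+1$. If $\max Y_0\ge2$, then the coefficient of $x^p$ forces $\max Y_0-1\in Y_0$, which is impossible.

Hence $Y_0=\{1\}$, $p=M=4$, $Y=\{1,3,4\}$ and $L=12$. Since $2\notin Y$, we have $10\in G$. The label thus has periods $4$ and $10$ and length at least $12$. By Lemma 3(1), it has period $2$, contradicting $p=4$. ∎

*Proof of Theorem 2.* Let $G=\Gamma(\boldsymbol\alpha)$ and $\mu=\mu_G=2^{-C(\boldsymbol\alpha)}$. Since $f_G$ has leading coefficient $-1$, both $m$ and $h=f_G/m$ have integer coefficients. By Lemma 2, $1/\mu$ is not a root of $m$, so $m$ is not reciprocal. If $v$ is an irreducible factor of $h$, then $u=f_G/v$ vanishes at $\mu$. Lemmas 5 and 6 give $uv^*=uv$, so $v^*=v$. ∎

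Theorem 2 turns an equality between two capacities into a polynomial identity, which we now solve. For odd $k\ge3$, define

$$E_k\triangleq\{k+2,k+4,\dots\}\cup\{2k,2k+2,\dots\},\qquad E_k'\triangleq\{k\}\cup\{g+2\mid g\in E_k\}.$$

Then $E_3=[5,\infty)$ and $E_3'=\{3\}\cup[7,\infty)$. The pairs for $k=5$ and $k=7$ are rows (c) and (d) of Theorem 1. The generating functions are

$$E_k(x)=\frac{x^k(x^2+x^k)}{1-x^2},\qquad E_k'(x)=x^k+x^2E_k(x).\tag{11}$$

**Lemma 7.** *If two regular labels have the same capacity and different spacing sets, then these sets are $E_k$ and $E_k'$ for some $k\in\{3,5,7\}$.*

*Proof.* Let the labels be $\boldsymbol\alpha$ and $\boldsymbol\alpha'$. Write $G,p,L,K,f,\hat f$ for the objects associated with $\boldsymbol\alpha$, and use primes for those associated with $\boldsymbol\alpha'$. Let $\mu$ be the common positive root. By symmetry, assume that $e\triangleq\min(G\triangle G')$ belongs to $G'$. Then $p'\le e$ and $p'\le p$.

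By Theorem 2, $f/\hat f=-m/m^*=f'/\hat f'$. Hence $(f-f')\hat f=f(\hat f-\hat f')$. Dividing by $1-x$ gives

$$D\hat f=fW,\tag{12}$$

where

$$D(x)=G'(x)-G(x),\qquad W(x)=x^L-x^{L'}+K'(x)-K(x).$$

By (3), the lowest term of $W$ is $x^e$, and $D(1)=-W(1)$. Since $D(1)=|K'|-|K|-(L'-L)$ and $W(1)=|K'|-|K|$, we obtain $L'-L=2(|K'|-|K|)$.

If $L\ne L'$, then the coefficient of $x^{\min\{L,L'\}}$ in $W$ is nonzero, so $e\le\min\{L,L'\}$. Whether or not $L=L'$, it follows that $K$ and $K'$ agree below $e$. Put $B=K\cap[e,\infty)$ and $B'=K'\cap[e,\infty)$. Then

$$W(x)=x^L-x^{L'}+B'(x)-B(x),\qquad L'-L=2(|B'|-|B|).\tag{13}$$

By Lemma 4(1), every element of $K'$ other than $L'-p'$ is at most $p'-2<e$. Therefore

$$B'\subseteq\{L'-p'\}.\tag{14}$$

**Case 1: $L\ge L'$.**

Write $L-L'=2r$. The coefficient of $x^e$ in $x^L-x^{L'}$ is not positive, whereas its coefficient in $W$ is $1$. Hence $e\in B'$ and $e\notin B$. By (13) and (14), $e=L'-p'$ and $|B|=r+1$.

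The $r+1$ integers $L-b$ with $b\in B$ belong to $G^-$ and lie in

$$[p',L-e-1]=[p',p'+2r-1].$$

This is impossible if $r=0$. If $r\ge1$, then two of these integers are consecutive. Lemma 4(2) then gives $L-e\in G^-$, contradicting $e\notin B$.

**Case 2: $L<L'$.**

By (13) and (14), we have $B=\varnothing$, $B'=\{L'-p'\}$ and $L'=L+2$. Write $k=p'$. Since $K'$ is the disjoint union of $K$ and $\{L'-k\}$,

$$G'(x)=x^k+x^2G(x),\qquad W(x)=x^{L+2-k}+x^L-x^{L+2}.\tag{15}$$

In particular, $\mu^2+\mu^k=1$.

If $k=2$, then the lowest term of $W$ has coefficient $2$, which is impossible. If $k=1$, then the lowest term of $W$ gives $e=L$. In this case, Lemma 4(3) and (15) give $G=[L+1,\infty)$, so $e=1$. Then $\boldsymbol\alpha'$ is constant of length $L'=3$, contrary to regularity. Thus $k\ge3$ and $e=L'-k$.

If $e>k$, then $k\in G$, so $k+2\in G'$ by (15). Lemma 4(1) gives $k+2\ge L'-k+2=e+2$, a contradiction. Hence

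$$e=k,\qquad L'=2k,\qquad W(x)=x^k+x^{2k-2}-x^{2k}.$$

Since $\hat f(x)\hat f(1/x)=f(x)f(1/x)$, equation (12) implies $D(x)D(1/x)=W(x)W(1/x)$. The constant term of this identity shows that $D$ has exactly three nonzero coefficients, each equal to $\pm1$. Its highest term shows that the extreme exponents of $D$ differ by $k$. The lowest term of $D$ is $x^k$, and $D(1)=-1$. Therefore

$$D(x)=x^k(1-x^j-x^k)$$

for some $0<j<k$. From $D(\mu)=0$ and $\mu^2+\mu^k=1$, we obtain $j=2$.

By (15), we also have $D(x)=x^k-(1-x^2)G(x)$. Thus

$$G(x)=\frac{x^{k+2}+x^{2k}}{1-x^2}.$$

As $G$ contains all large integers, $k$ is odd. Hence $G=E_k$ and $G'=E_k'$.

Finally, $\boldsymbol\alpha'$ has periods $k$, $k+4$ and $k+6$, and length at least $2k$. If $k\ge9$, then Lemma 3(3) shows that $k+2$ is a period. This period is not divisible by $k$, so it belongs to $G'$. But $k+2\notin E_k'$. Therefore $k\in\{3,5,7\}$. ∎

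*Proof of Theorem 1.* We first verify the stated equalities. By (6), the sets $\{1\}\cup[2k,\infty)$ and $[k,\infty)$ both give the positive root of $x+x^k=1$. If $k\ge3$ is odd and $\mu^2+\mu^k=1$, then (11) gives $E_k(\mu)=E_k'(\mu)=1$. By Lemma 1, the sets in each row have the stated capacity.

Conversely, suppose that $C(\boldsymbol\alpha)=C(\boldsymbol\alpha')$. Labels of length one have spacing set $[1,\infty)$. All other labels have a proper subset of it, and hence a smaller capacity. We may therefore assume that both lengths are at least two.

Replace each constant label of length $2k-1$ by $\mathtt A^{k-1}\mathtt T\mathtt A^{k-1}$. This preserves the capacity and changes the spacing set from $\{1\}\cup[2k,\infty)$ to $[k,\infty)$. Both labels are now regular. By Lemma 7, their spacing sets are equal or form one of the three pairs in that lemma. Among the six sets in these pairs, only $E_3=[5,\infty)$ is an interval. Undoing the replacements therefore gives equal spacing sets or two sets in a common row. ∎

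We now fix the label length. Let $\kappa_\ell$ be the number of period sets of labels of length $\ell$. Guibas and Odlyzko [11] proved that $\kappa_\ell$ is the same for all alphabets with at least two letters.

**Theorem 3.** *Two labels of length $\ell$ have the same capacity if and only if their period sets are equal or are those of a pair in Table II. Consequently, the number of distinct single-label capacities at length $\ell$ is*

$$N_\ell=\begin{cases}\kappa_\ell-2,&\ell=7,\\ \kappa_\ell-1,&\ell\in\{6,8,10,14\},\text{ or }\ell\text{ is odd and }\ell\notin\{1,7\},\\ \kappa_\ell,&\text{otherwise.}\end{cases}$$

**Table II. All coincidences at equal length. Only the periods below $\ell$ are listed.**

| $\ell$ | First label | Periods | Second label | Periods |
|---|---|---|---|---|
| $2k-1\ge3$ | $\mathtt A^{k-1}\mathtt T\mathtt A^{k-1}$ | $k,\dots,2k-2$ | $\mathtt A^{2k-1}$ | $1,\dots,2k-2$ |
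| $6$ | $\mathtt{ATTTTA}$ | $5$ | $\mathtt{AATAAT}$ | $3$ |
| $7$ | $\mathtt{AATTTAA}$ | $5,6$ | $\mathtt{ATTATTA}$ | $3,6$ |
| $8$ | $\mathtt{AAATTAAA}$ | $5,6,7$ | $\mathtt{AATAATAA}$ | $3,6,7$ |
| $10$ | $\mathtt{ATAAAAAATA}$ | $7,9$ | $\mathtt{ATTTAATTTA}$ | $5,9$ |
| $14$ | $\mathtt{ATATAAAAAATATA}$ | $9,11,13$ | $\mathtt{ATAAATAATAAATA}$ | $7,11,13$ |

*Proof.* The periods in Table II can be read off from the labels. By Theorem 1, the two labels in each pair have the same capacity. Since period sets and spacing sets determine each other at a fixed length, it remains to decide when two sets from one row of Theorem 1 occur at the same length.

The set $\{1\}\cup[2k,\infty)$ occurs only at length $2k-1$. This settles the rows (a$_k$).

A label with spacing set $\{3\}\cup[7,\infty)$ has $\ell\ge L=6$. It has periods $3$ and $7$ but is not constant, so $\ell\le8$ by Lemma 3(1). In particular, it never has the same length as a label with spacing set $\{1\}\cup[10,\infty)$. This settles row (b).

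In row (c), the second set requires $\ell\ge10$. The first set contains $7,9,10$. If $\ell\ge11$, then Lemma 3(3) makes $8$ a period of the first label. Since $7\nmid8$, it would belong to the spacing set, which is false. Hence $\ell=10$.

In row (d), the second set requires $\ell\ge14$. The first set contains $9,11,14$. If $\ell\ge15$, then Lemma 3(3) similarly puts $10$ in that set, which is false. Hence $\ell=14$.

Each pair in Table II identifies two period sets. Only length $7$ has two pairs, and they are disjoint. This gives the formula for $N_\ell$. ∎

**Remark.** Rivals, Sweering and Wang [12] proved that $\log\kappa_\ell=(\tfrac12+o(1))(\log\ell)^2$, matching the lower bound in [11]. By Theorem 3, the interval between the extreme capacities determined in [3] therefore contains $2^{(1/2+o(1))(\log\ell)^2}$ values attained by labels of length $\ell$.

## IV. Conclusion

We determined when two single labels have the same capacity. Apart from the family of maximizers and three sporadic coincidences, the capacity identifies all periods of a label. In particular, at every even length greater than $14$, capacities and period sets are in bijection. The proof rests on the fact that the characteristic polynomial of a regular label has only one non-reciprocal irreducible factor.

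Two questions are left open. The first is whether the remaining reciprocal factors are always cyclotomic. The second is how close two distinct capacities at length $\ell$ can be, which governs the precision needed to recover the periods from the capacity.
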